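# Limits of Post-Saturation Filtering for Disturbance Rejection in the Nominal AUV Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-constrained active disturbance rejection control bounds thrust and its rate by passing the command through a saturation and then a linear filter. This paper asks how much actuator authority that architecture can use if the filter must enforce prescribed limits for every command. The setting is noise-free station keeping from rest, for the nominal double-integrator model of an autonomous underwater vehicle (AUV) whose axes share a slew time. Disturbances take up a fraction $\alpha$ of the thrust limit and a fraction $\beta$ of the rate limit. With one saturation per axis and a time-invariant filter of any order, arbitrary accuracy is possible exactly when $\alpha+2\beta\le1$. Just outside this triangle, the least worst-case error has order $(\alpha+2\beta-1)^4$. A first-order filter attains both the triangle and this order. For time-varying linear filters and deterministic causal controllers, the threshold value of $1/\beta$ drops from $2/(1-\alpha)$ to $\log_2\frac1{1-\alpha}$, up to an additive error of 3. A periodic filter gives the upper bound, and the lower bound holds for any number of saturated channels.

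**Index Terms.** Active disturbance rejection control, input saturation, rate limits, performance limitations, periodic filters.

## I. Introduction

An AUV holding station must cancel waves and currents with thrusters of limited force and slew rate. Active disturbance rejection control (ADRC) estimates the load with an extended state observer (ESO) and commands the opposite force [2]. A fast observer can produce abrupt commands, so the actuator limits should be enforced whatever the observer does.

Several methods address such limits. Herbst combines ADRC with a nonlinear magnitude and rate limiter [3]. Output regulation under both constraints is treated in [4], and anti-windup designs for an AUV are given in [5]. Linear filtering is attractive because it bounds derivatives without a second nonlinearity. Moving averages serve this purpose in trajectory planning [6], and saturation is combined with low-pass filters in [7]. Le, Tan, Yang, Monty and Pu [1] place a first-order filter after the saturation in ADRC. However, their practical stability theorem takes the cutoff sufficiently large, whereas a prescribed rate limit bounds the cutoff from above.

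Existing performance limits do not resolve this conflict. Zapf et al. [8] obtain sharp accuracy orders for a double integrator with Lipschitz disturbances, but their obstruction is sampling and their input is unrestricted. In linear control, periodic compensation can improve gain margins [9], although time variation does not improve optimal rejection of persistent bounded disturbances [10]. To our knowledge, no earlier bound covers all post-saturation filters.

This paper optimizes over both the filter and the controller. It considers the nominal model, started at rest, with exact measurements, a common slew time, and limits enforced for every command. The contributions are:

- The exact region $\alpha+2\beta\le1$ for time-invariant filters with one saturation per axis, and a quartic error floor outside it whose exponent is sharp.
- A periodic filter for which each halving of the thrust reserve $1-\alpha$ adds only one unit to the required ratio $1/\beta$.
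- A lower bound, for all linear filters and deterministic causal controllers, that matches this law up to an additive constant. In addition, no such design reaches $\beta=1/2$.

## II. Preliminaries and Problem Formulation

This section fixes the model, the filter classes and the error measure.

For vectors, $|\cdot|$ is the maximum norm. For a row of functions, $\|\cdot\|_1$ is the sum of the $L^1$ norms of its entries. The map $\operatorname{sat}(x,a)$ clips $x$ to $[-a,a]$, and $x_+=\max(x,0)$. A hat denotes the Fourier transform. We use two classical facts [11].

- *Bernstein's inequality.* If $g\in L^1(\mathbb R)$ and $\hat g$ vanishes outside $[-\Omega,\Omega]$, then $\|\dot g\|_1\le\Omega\|g\|_1$.
- *Wiener's lemma.* If $f\in L^1(\mathbb R)$ and $\hat f$ has no zero on a compact interval, then $1/\hat f$ agrees there with the transform of an $L^1$ function.

### A. Vehicle Dynamics

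The nominal six-axis model of [1] is $M\ddot\eta=\tau+\sigma$, with known constant inertia $M$, thrust $\tau$ and disturbance $\sigma$. The limits are $|\tau_i|\le U_i$ and $|\dot\tau_i|\le R_i$. We assume a common slew time $t_s=U_i/R_i$.

Measure time in units of $2t_s$ and the $i$th force in units of $U_i$. With $p_i=[M\eta]_i/(4t_s^2U_i)$, the model becomes

$$\ddot p=\tau+\sigma,\qquad |\tau|\le1,\qquad|\dot\tau|\le2,\qquad p(0)=\dot p(0)=0. \tag{1}$$

**Assumption 1.** For given $0<\alpha<1$ and $\beta>0$, the disturbance belongs to the class $\mathcal W$ of $C^1$ functions with $\sigma(0)=0$, $|\sigma|\le\alpha$ and $|\dot\sigma|\le2\beta$.

### B. Problem Formulation

A post-saturation filter is a map

$$\tau(t)=\int_0^tF(t,s)v(s)\,ds,\qquad |v|\le1,$$

where the saturated command $v$ has finitely many channels. The filter is *admissible* if the limits in (1) hold for every measurable command. Set $F(t,s)=0$ for $s>t$. Admissibility then means that each row satisfies

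$$\|F_i(t,\cdot)\|_1\le1,\qquad \|F_i(t,\cdot)-F_i(t',\cdot)\|_1\le2|t-t'|. \tag{2}$$

The class TV contains all admissible filters. The class TI contains those with six channels and a kernel $F(t-s)$. These may couple the axes and need not be rational.

A *controller* is any deterministic causal map $\sigma\mapsto v$. This includes every well-posed deterministic output feedback. For $\mathrm X\in\{\mathrm{TI},\mathrm{TV}\}$, define

$$E_{\mathrm X}(\alpha,\beta)=\inf\ \sup_{\sigma\in\mathcal W}\ \limsup_{t\to\infty}|p(t)|,\qquad \beta_{\mathrm X}(\alpha)=\sup\{\beta:E_{\mathrm X}(\alpha,\beta)=0\}.$$

The infimum is over filters in X and controllers, so both may depend on the desired accuracy. The controllers constructed below use only position measurements and bound $|p(t)|$ for all $t\ge0$.

**Remark 1.** The filter $\dot\tau=\omega(v-\tau)$ of [1] is admissible exactly when $\omega\le1$. In physical units this is $\omega\le R_i/(2U_i)$.

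## III. Method

This section first reduces station keeping to tracking the ADRC command. It then treats time-invariant filters, constructs the periodic filter, and bounds all linear filters.

### A. ESO and ADRC Design

On each axis we use the observer and command of [1], with zero initial state and $e=p-z_1$:

$$\begin{gathered}\dot z_1=z_2+3\lambda e,\qquad \dot z_2=z_3+\tau+3\lambda^2e,\qquad \dot z_3=\lambda^3e,\\ r=-\kappa^2z_1-2\kappa z_2-z_3.\end{gathered} \tag{3}$$

**Lemma 1.** Fix $\kappa,Z>0$. For all sufficiently large $\lambda$, the following holds for every $\sigma\in\mathcal W$ and every $t_1$. If $|\tau-r|\le Z$ on $[0,t_1]$, then on that interval

$$|p|\le2Z/\kappa^2,\qquad |r|\le\alpha+4Z,\qquad|\dot r|\le2\beta+10\kappa Z.$$

**Proof.** We have $(d/dt+\lambda)^3e=\dot\sigma$ with zero initial data. The impulse response of $\lambda^3/(s+\lambda)^3$ is a probability density. Hence $|e|\le2\beta/\lambda^3$, $|z_3|\le\alpha$ and $|\dot z_3|\le2\beta$.

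Put $y=\kappa^2z_1+2\kappa z_2$. Up to uniform errors $O(1/\lambda)$, we have $\dot z_1=z_2$ and $\dot z_2=-y+(\tau-r)$. The impulse responses $te^{-\kappa t}$ and $(1-\kappa t)e^{-\kappa t}$ have $L^1$ norms at most $\kappa^{-2}$ and $\kappa^{-1}$. Therefore, again up to $O(1/\lambda)$,

$$|z_1|\le Z/\kappa^2,\quad |z_2|\le Z/\kappa,\quad |y|\le3Z,\quad|\dot y|\le9\kappa Z.$$

The claims follow from $p=z_1+e$ and $r=-y-z_3$. ∎

**Remark 2.** An ideal nonlinear limiter, like the one in [3], passes feasible commands unchanged. By Lemma 1 it permits arbitrary accuracy for all $\alpha,\beta<1$. The losses below are thus caused by the filtering architecture.

### B. Time-Invariant Filters

We keep the first-order filter at its largest admissible cutoff and add a gain $K$ before the saturation:

$$\dot\tau=v-\tau,\qquad v=\operatorname{sat}\big(\tau+K(r-\tau),1\big). \tag{4}$$

The law of [1] corresponds to $K=1$.

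**Theorem 1.** Consider (1) under Assumption 1 with $\beta\le1/2$, and let $\gamma=\alpha+2\beta-1$. There is an absolute constant $c>0$ such that:

1. If $\gamma\le0$, then $E_{\rm TI}=0$.
2. If $0<\gamma\le\beta/12$, then $E_{\rm TI}\le5400\,\gamma^4/\beta^3$.
3. If $\gamma>0$, then $E_{\rm TI}\ge c\min(\alpha,\beta)\,\gamma^4$. This holds even if the controller knows the entire future disturbance.

In particular, $\beta_{\rm TI}(\alpha)=(1-\alpha)/2$. The design (3)–(4) gives statements 1 and 2.

**Proof.** Step 1 proves the upper bounds. The remaining steps show that an accurate filter must be approximately invertible, and then use its own pulse response as the disturbance.

*Step 1: Upper bounds.* Take $\bar\gamma>0$ with $\gamma\le\bar\gamma\le\min(\beta/12,1-\alpha)$, and set

$$Z=3\bar\gamma^2/\beta,\qquad \kappa=\bar\gamma/(10Z),\qquad K=10/Z,\qquad b=2\beta+\bar\gamma.$$

Choose $\lambda$ by Lemma 1. While $|\tau-r|\le Z$, we have $|r|\le\alpha+\bar\gamma\le1$ and $|\dot r|\le b$. Let $\Psi(r)=(r+b-1)_+^2/(2b)$, so that $0\le\Psi(r)\le9\bar\gamma^2/(4\beta)=3Z/4$.

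Whenever $r-\tau\ge2/K$, we have $v=1$, and so

$$\frac d{dt}(r-\tau)\le\dot r-(1-r)\le\Psi'(r)\dot r.$$

For the last inequality, if $1-r\ge b$ then the middle term is nonpositive and $\Psi'(r)=0$. Otherwise use $1-r\ge(1-r)\dot r/b$.

Integrating from the last time at which $r-\tau=2/K$ gives $r-\tau\le Z/5+3Z/4<Z$. The same argument applies to $\tau-r$. By continuity, $|\tau-r|<Z$ for all time, and $|p|\le5400\,\bar\gamma^4/\beta^3$.

Letting $\bar\gamma\to0$ proves statement 1. For statement 2, take $\bar\gamma=\gamma$, which is allowed because $1-\alpha=2\beta-\gamma\ge\gamma$.

*Step 2: Two-sided trajectories.* Let $\gamma>0$ and $A=\min(\alpha,\beta)$. Suppose a TI filter achieves ultimate error at most $\epsilon>0$ for every disturbance. We may assume $\epsilon\le A/4$. Put $\Omega=(A/(4\epsilon))^{1/3}\ge1$.

For every Lipschitz $w:\mathbb R\to\mathbb R^6$ with $|w|\le\alpha$ and $|\dot w|\le2\beta$, there are functions $p,v$ on $\mathbb R$ with

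$$\ddot p=F*v+w,\qquad |p|\le\epsilon,\qquad|v|\le1. \tag{5}$$

To see this, join longer and longer smoothed pieces of $(1-1/j)w$. This gives $\sigma\in\mathcal W$ and $t_j\to\infty$ with $\sigma(t_j+\cdot)\to w$ locally uniformly. Along a subsequence, the shifted commands converge weak-* and the shifted positions converge locally uniformly. Since $F\in L^1$, the limits satisfy (5). Causality has not been used.

*Step 3: Inverting the filter.* We claim that $\hat F(\xi)$ is invertible for $|\xi|\le\Omega$. Otherwise $a\hat F(\xi)=0$ for a row $a$ with $\sum|a_i|=1$, chosen real if $\xi=0$. Take $w_i=(A/\Omega)\cos(\xi t-\arg a_i)$. Multiply (5) by $ae^{-\mathrm i\xi t}$ and average over growing intervals. The filter term tends to zero. Since $\dot p$ is bounded, two integrations by parts give

$$A/(2\Omega)\le\epsilon\Omega^2=A/(4\Omega),$$

a contradiction.

Next let $g\in L^1$ be a real row with spectrum in $[-\Omega,\Omega]$. Let $w$ be the bounded solution of $\dot w+w=A\operatorname{sign}g(-t)^\top$. Then $|w|\le A$ and $|\dot w|\le2A$. By (5) and Bernstein's inequality,

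$$A\|g\|_1=\big((g+\dot g)*w\big)(0)\le\|(g+\dot g)*F\|_1+\epsilon(\Omega^2+\Omega^3)\|g\|_1.$$

Since $\epsilon(\Omega^2+\Omega^3)\le A/2$, we obtain

$$\|g\|_1\le(2/A)\,\|(g+\dot g)*F\|_1. \tag{6}$$

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Fix also a real Schwartz function $\chi$ whose transform is supported in $[-1,1]$ and equals 1 near zero. Set

$$T=\gamma/4,\qquad \varphi_T=T^{-1}\varphi(\cdot/T),\qquad\psi=\varphi_T*\Omega\chi(\Omega\,\cdot).$$

The moments of $\chi$ of positive order vanish. Taylor's formula and Young's inequality therefore give, with an absolute constant $C$,

$$\|\psi-\varphi_T\|_1\le C(\Omega T)^{-3},\qquad\|\psi''+\psi'''\|_1\le CT^{-3}.$$

Let $\mathbf e_1$ be the first coordinate vector. Wiener's lemma, applied to $\det\hat F$, yields a real row $g\in L^1$ with spectrum in $[-\Omega,\Omega]$ and $g*F=\psi\,\mathbf e_1^\top$. Applying (6) to $\ddot g$ gives $\|\ddot g\|_1\le2C/(AT^3)$.

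*Step 4: The disturbance.* By (2), each entry $f$ of $F$ has total variation at most 2 on $\mathbb R$ and vanishes at $\pm\infty$. Hence $|f(t)|\le1$ and $|f(t)-f(t')|\le1$. Define

$$u=\alpha-\gamma/2+2\beta\,\mathbf 1_{[-T,T]},\qquad w=F*(u\,\mathbf e_1).$$

Since $\gamma\le\alpha$ and $\beta\le1/2$,

$$|w|\le\alpha-\gamma/2+4\beta T\le\alpha,\qquad |\dot w_i|=2\beta\,|F_{i1}(t+T)-F_{i1}(t-T)|\le2\beta.$$

So (5) applies. On $[-T,T]$ we have $u=1+\gamma/2$, and hence $v_1+u\ge\gamma/2$. Everywhere, $|v_1+u|\le5/2$. Convolving (5) with $g$ gives

$$\frac{2C\epsilon}{AT^3}\ge(\ddot g*p)(0)=\big(\psi*(v_1+u)\big)(0)\ge\frac\gamma2-\frac{10C\epsilon}{AT^3}.$$

Thus $\epsilon\ge A\gamma^4/(1536C)$, which proves statement 3. The formula for $\beta_{\rm TI}$ follows because $E_{\rm TI}$ is nondecreasing in $\beta$. ∎

**Remark 3.** Theorem 1 suggests fixing the cutoff at $R_i/(2U_i)$ and obtaining accuracy from $K$, $\kappa$ and $\lambda$. Neither a higher filter order nor coupling between axes enlarges the triangle.

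### C. Periodic Filter

The preceding proof relies on the thrust nearly determining the command. A periodic filter escapes this by interleaving moving averages of different lengths.

Call $(\nu,D)$ a *window design* if $\nu\ge0$ is bounded with compact support in $[0,\infty)$ and the following holds. On any interval $[0,t_1]$, a causal rule assigns to each scalar $C^1$ signal with $r(0)=0$, $|r|\le D$ and $|\dot r|\le1$ a function $V$ such that

$$|V(s,h)|\le\nu(h),\qquad r(t)=\int_0^t\!\int_{t-s}^\infty V(s,h)\,dh\,ds. \tag{7}$$

Thus $V(s,h)$ is thrust switched on at time $s$ for a duration $h$. Write $\rho=\int\nu\,dh$ and $\mu=\int h\nu\,dh$.

**Lemma 2.** Given a window design, suppose $\alpha<D/\mu$ and $2\beta<1/\rho$. Then arbitrary accuracy is achieved by admissible filters that act on each axis as

$$\dot\tau(t)=v(t)-v(t-h(t)), \tag{8}$$

where $h(t)$ is periodic and piecewise constant, and $v=0$ at negative times.

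**Proof.** Choose $\vartheta<1$ with $\vartheta D/\mu>\alpha$. Rescale time and amplitude in (7) so that $\int\nu=1$ and $\int h\nu=\vartheta$. The rescaled design represents all signals with $|r|\le\vartheta D/\mu$ and $|\dot r|\le1/\rho$.

Take a period $\Delta\le1-\vartheta$ and put $\nu_j=\int_{(j-1)\Delta}^{j\Delta}\nu$. Split each period into slots of lengths $\Delta\nu_j$, and set $h(t)=j\Delta$ in slot $j$. The kernel of (8) is then $\mathbf 1\{s\le t<s+h(s)\}$. For every command, $|\dot\tau|\le2$ and $|\tau|\le\sum_j j\Delta\nu_j\le\vartheta+\Delta\le1$. Hence the filter is admissible.

Use $v=0$ in period 0. In slot $j$ of period $i+1$, use the constant

$$v=\frac1{\Delta\nu_j}\int_{i\Delta}^{(i+1)\Delta}\!\int_{(j-1)\Delta}^{j\Delta}V\,dh\,ds\in[-1,1].$$

The cell $(i,j)$ contributes equally to $r(t)$ and $\tau(t)$ unless $t/\Delta$ lies in $[i,i+2)$ or $[i+j-1,i+j+2)$. For each $j$ there are at most five exceptional values of $i$, each causing an error of at most $2\Delta\nu_j$. Hence $|\tau-r|\le10\Delta$.

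Now generate $r$ by (3) with $\kappa=1$. Choose $Z$ so small that $\alpha+4Z<\vartheta D/\mu$ and $2\beta+10Z<1/\rho$. Take $\Delta\le Z/10$, and choose $\lambda$ by Lemma 1. While $r$ obeys the bounds of the design, Lemma 1 keeps it strictly inside them. By continuity this persists for all time, and $|p|\le2Z$. ∎

**Lemma 3.** Window designs exist with

1. $\rho=S$ and $D/\mu=1-S^{-2}$, for every $S>1$;
2. $\rho=2+N/2$ and $D/\mu\ge1-2^{-N-2}$, for every integer $N\ge0$.

**Proof.** *Step 1: One block.* Let $x$ be 1-Lipschitz with $x(0)=0$ and $|x|\le S$. Define

$$V(s,h)=\begin{cases}\dot x(s),&h<S-|x(s)|,\\ \operatorname{sign}x(s),&S-|x(s)|\le h<S,\\0,&h\ge S.\end{cases}$$

For almost every $s<u$,

$$\partial_s\operatorname{sat}\big(x(s),(S-u+s)_+\big)=V(s,u-s).$$

Integrating over $0<s<t<u$ shows that the integral in (7) equals $H_S(x(t))$, where $H_S(x)=Sx-x|x|/2$.

*Step 2: Combining blocks.* Take weights $c_k>0$ and odd 1-Lipschitz maps $X_k:[-\Theta,\Theta]\to[-S_k,S_k]$. Suppose that

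$$Y(\theta)=\sum_kc_kH_{S_k}(X_k(\theta))$$

satisfies $Y'\ge1$ almost everywhere. Driving block $k$ by $X_k(Y^{-1}(r))$ then gives a design with $\nu=\sum_k c_k\mathbf 1_{[0,S_k]}$ and $D=Y(\Theta)$.

A single block with weight 1, $X(\theta)=\theta$ and $\Theta=S-1$ has $D=(S^2-1)/2$ and $\mu=S^2/2$. This proves statement 1.

*Step 3: Dyadic blocks.* Take $S_0=2$, $c_0=1$, $X_0=\theta$ and $\Theta=2-2^{-N}$. Write $\zeta=2-\theta$. For $1\le k\le N$, take $S_k=2^{-k}$, $c_k=2^{k-1}$ and

$$X_k(\theta)=\begin{cases}-S_k\theta,&0\le\theta\le1,\\ \max(-S_k,\,S_k-\zeta),&1\le\theta\le\Theta.\end{cases}$$

Since $\sum_{k\ge1}c_kS_k^2\le1/2$, on $[0,1]$ we have $Y'\ge2-\theta-(1-\theta)/2\ge1$.

For $2^{-j}<\zeta<2^{1-j}$ with $1\le j\le N$, the blocks $k<j$ contribute $2^{j-1}\zeta$ to $Y'$. Block $j$ contributes $1-2^{j-1}\zeta$, and the others contribute zero. Thus $Y'=1$ there.

Finally, at $\theta=\Theta$ we have $\mu-D=\sum_kc_k\zeta^2/2=2^{-N-1}$. Also $\mu\ge2$ and $\rho=\sum_kc_kS_k=2+N/2$. ∎

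### D. Arbitrary Linear Filters

**Theorem 2.** Consider (1) under Assumption 1, and let $\ell=\log_2\frac1{1-\alpha}$. Then

$$\frac{\sqrt{1-\alpha}}2\le\beta_{\rm TV}(\alpha)\le\frac{2-\alpha}4,\qquad\quad \ell-3\le\frac1{\beta_{\rm TV}(\alpha)}\le\ell+3.$$

The two achievability bounds use only the filters (8), with one saturation per axis.

**Proof.** After the achievability bounds, we reduce a general filter to a discrete window design and test it with two families of disturbances.

*Step 1: Achievability.* Apply Lemmas 2 and 3. Letting $S\downarrow(1-\alpha)^{-1/2}$ gives $\beta_{\rm TV}\ge\sqrt{1-\alpha}/2$. For $\ell<1$, this also gives $1/\beta_{\rm TV}<3$. For $\ell\ge1$, the choice $N=\lfloor\ell\rfloor-1$ gives $1/\beta_{\rm TV}\le N+4\le\ell+3$.

*Step 2: Reduction to windows.* Suppose $E_{\rm TV}(\alpha,\beta')=0$. It suffices to prove the remaining bounds for each $\beta<\beta'$. Put $\rho=1/(2\beta)$ and fix an integer $n\ge1$. A *path* is an integer sequence with $d_j=0$ for $j\le0$, $|d_j|\le n$ and $|d_j-d_{j-1}|\le1$.

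We claim that there are numbers $\nu_h$ and $y_{i,h}(d)$, for integers $h\ge1$ and $i$, such that

$$\sum_h\nu_h\le\rho,\qquad\sum_hh\nu_h\le\frac n\alpha,\qquad|y_{i,h}|\le\nu_h,\qquad d_j=\sum_{i\le j<i+h}y_{i,h}. \tag{9}$$

Moreover, $y_{i,h}$ vanishes for $i\le0$ and depends only on $d_1,\dots,d_i$.

To prove this, take a large integer $Q$, and a filter and controller with worst-case ultimate error below $1/Q$. Apply disturbances only on the first axis, and consider only that axis.

Some disturbance history, ending at a time $t_0$ with $\sigma=\dot\sigma=0$, has the property that every continuation keeps $|p|\le1/Q$ on $[t_0,\infty)$. Otherwise we could repeatedly extend to a violation, return to zero and wait one time unit. By causality, this would produce one disturbance with arbitrarily late violations.

Since $\ddot p$ is $(2+2\beta')$-Lipschitz, a forward second difference with step $Q^{-1/3}$ gives $|\tau+\sigma|=O(Q^{-1/3})$ on $[t_0,\infty)$. This holds uniformly over all continuations.

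Set $t_j=t_0+j\alpha/(2\beta n)$ and $f_j=(n/\alpha)F_1(t_j,\cdot)$ for $0\le j\le Q'$, where $Q'=Q^2+Q$. Regard $f_j$ as a scalar function of the pair $\xi=(\text{input time},\text{channel})$. By (2),

$$\|f_j\|_1\le n/\alpha,\qquad\|f_j-f_{j-1}\|_1\le2\rho.$$

We now use the level-set decomposition familiar from $L^1$ metrics [12]. For each $\xi$, each sign and each level $l>0$, split $\{j:\pm f_j(\xi)>l\}$ into maximal integer intervals. Let $m_I$ be the measure of the triples $(\xi,\pm,l)$ that produce the interval $I$. Let $q_I$ be the integral of $\pm v(\xi)$ over these triples. Then $|q_I|\le m_I$ and

$$\frac n\alpha\tau(t_j)=\sum_{I\ni j}q_I,\qquad\sum_I|I|\,m_I\le\frac{(Q'+1)n}\alpha,\qquad2\sum_Im_I\le2\rho Q'+\frac{2n}\alpha.$$

The last inequality counts the two ends of each interval. If $I$ starts at $i$, only input times up to $t_i$ contribute. Hence $q_I$ is determined by $\sigma$ on $[0,t_i]$.

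For $1\le a\le Q^2$, continue the history by a disturbance $\sigma^{a,d}$ that takes the values $-\alpha d_j/n$ at the times $t_{a+j}$. Join these values by multiples of one fixed monotone smooth step with flat ends. This is possible within $\mathcal W$ because $\beta<\beta'$. Define

$$\nu_h=\frac1{Q^2}\sum_{|I|=h}m_I,\qquad y_{i,h}(d)=\frac1{2Q^2}\sum_{a=1}^{Q^2}\Big(q_{I_a}(\sigma^{a,d})-q_{I_a}(\sigma^{a,-d})\Big),$$

where $I_a=[a+i,a+i+h)$ and intervals that do not occur contribute zero.

These numbers have the claimed causality and vanishing properties. They satisfy each relation in (9) up to an error that tends to zero as $Q\to\infty$. There are countably many variables, and $\sum_{h>H}\nu_h\le3n/(\alpha H)$ controls the tails uniformly. A diagonal subsequence therefore gives (9) exactly.

*Step 3: A ramp followed by fluctuations.* Fix $0<\theta<1$ and $x>0$. Put $m=\lfloor\theta n\rfloor$ and $H=\lfloor xm\rfloor$. Let $d_j=j$ for $0\le j\le m$. Continue by a simple symmetric random walk, frozen on reaching $\pm n$. By Kolmogorov's inequality, it is frozen by time $m+H$ with probability at most $H/(n-m)^2$, which is $o(1)$ as $n\to\infty$.

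Given an unfrozen past, let $y^\pm_{j,h}$ correspond to the two possible next steps. Subtracting the two identities in (9) gives $\sum_h(y^+_{j,h}-y^-_{j,h})=2$. Also

$$|y^+_{j,h}+y^-_{j,h}|+|y^+_{j,h}-y^-_{j,h}|\le2\nu_h.$$

Hence $\sum_h|\mathbb E\,y_{j,h}|\le\rho-1+o(1)$ for $m<j\le m+H$.

Let $P_j$ be the contribution to $d_j$ from the terms with $i\le m$. It is deterministic, and it equals $j$ for $1\le j\le m$. For $m<j\le m+H$, the identity $\mathbb E\,d_j=m$ gives

$$P_j\ge m-(\rho-1+o(1))(j-m).$$

On the other hand, $\sum_{j=1}^{m+H}P_j\le m\sum_hh\nu_h\le mn/\alpha$. Divide by $m^2$, let $n\to\infty$, and then let $\theta\to1$. This gives

$$\tfrac12+x-\tfrac12(\rho-1)x^2\le1/\alpha.$$

Taking $x=2/\alpha-1$ yields $\rho\ge2/(2-\alpha)$, that is, $\beta\le(2-\alpha)/4$.

*Step 4: A descent that may reverse.* We may assume $\alpha\ge3/4$, since otherwise $\ell-3<0$. Let the path climb to $n$, relabel that time as 0, and then descend along $d_j=n-j$ for $0\le j\le2n$. Put

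$$u_{i,h}=\nu_h-y_{i,h}\in[0,2\nu_h],\qquad\delta_0=\sum_hh\nu_h-n,\qquad\delta=\frac{n(1-\alpha)}\alpha.$$

Then $\delta_0\le\delta$. For every path, (9) gives

$$\sum_{i\le j<i+h}u_{i,h}=\delta_0+n-d_j. \tag{10}$$

A path that turns back at the integer time $t$ reaches $n$ again at time $2t$. It shares all terms with $i\le t$ with the descent. Since the terms are nonnegative, (10) implies that the descent satisfies

$$\sum_{i\le t,\ i+h>2t}u_{i,h}\le\delta_0. \tag{11}$$

By rounding down, this holds for all real $t\in[0,2n]$.

Fix $S\in[4\delta,2n]$, and put $k=\lfloor\sqrt{S/\delta}\rfloor$ and $T=Sk/(k+1)$. By (10), the terms with $i\le T<i+h$ sum to $\delta_0+\lfloor T\rfloor$. Split them into three groups.

- The terms with $i\le T/2$ contribute at most $\delta_0$, by (11).
- The terms with $i>T/2$ and $h\ge i+T/k$ contribute at most $k\delta_0$. Indeed, partition $(T/2,T]$ into $k$ intervals $(t-T/(2k),t]$. On each of them $i+h>2t$, so (11) applies.
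- The remaining terms have $\max(T-h,\,h-T/k)<i\le T$. For each $h$, there are at most $\min(h,S-h)_++1$ such integers $i$.

Define the nondecreasing function $G(S)=2\sum_h\nu_h\min(h,S-h)_+$. The three estimates give

$$G(S)\ge T-k\delta-1-2\rho\ge S-2\sqrt{S\delta}-1-2\rho. \tag{12}$$

For every $h>0$,

$$\int_0^\infty\min(h,S-h)_+\,\frac{dS}{S^2}=\ln2.$$

Hence $\int_0^\infty G(S)S^{-2}\,dS\le(\ln2)/\beta$. Use (12) on $[4\delta,2n]$, and use $G(S)\ge G(2n)$ for larger $S$. Put $X=2n/\delta=2\alpha/(1-\alpha)$. Letting $n\to\infty$ gives

$$\frac{\ln2}\beta\ge\int_4^X\frac{x-2\sqrt x}{x^2}\,dx+\frac{X-2\sqrt X}X\ge\ln\frac X4-1.$$

Therefore $1/\beta\ge\ell+\log_2\alpha-1-1/\ln2>\ell-3$. ∎

**Remark 4.** Suppose the disturbances use equal fractions of both limits, so that $\alpha=\beta$. The threshold fraction is exactly $1/3$ for TI filters. For general linear filters it lies between $(\sqrt{17}-1)/8>0.39$ and $0.4$. For a nonlinear limiter it is 1.

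## IV. Numerical Illustration

This section evaluates the bounds for the surge limits used in [1], namely $U=40$ N and $R=80$ N/s. The values come from the formulas above, without simulation.

The largest admissible first-order cutoff is 1 rad/s. At the nominal cutoff of 4 rad/s in [1], a saturated command applied from rest produces a rate of 160 N/s. The compliance reported there is therefore a property of the tested trajectories, which the filter does not guarantee.

Table I lists the threshold disturbance slope $\beta R$ for arbitrary accuracy. The periodic values use the better design in Lemma 3.

**Table I. Threshold disturbance slope (N/s)**

| Disturbance bound (N) | Best TI filter, exact | Periodic filter, at least | Any linear filter, at most |
|---|---|---|---|
| 20 | 20 | 28.2 | 30 |
| 30 | 10 | 20 | 25 |
| 38 | 2 | 11.4 | 21 |
| 39.6 | 0.4 | 8.8 | 20.2 |

## V. Conclusion

This paper bounded what a saturation followed by a linear filter can achieve for the nominal model when the actuator limits must hold for every command. With one saturation per axis, the first-order filter of [1], driven through one additional gain, attains the largest disturbance region of any time-invariant filter. It also attains the optimal error exponent just outside that region. Periodic filtering reduces the required ratio of actuator rate to disturbance rate from $2/(1-\alpha)$ to $\log_2\frac1{1-\alpha}+O(1)$. No linear filter with a deterministic causal controller improves on this by more than an additive constant.

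The constructions assume exact measurements and a start from rest. Their behavior under noise and large initial errors remains open, as does the exact value of $\beta_{\rm TV}(\alpha)$.
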